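# Eigenvalue density, universality and critical random matrix ensembles for all β

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider β-ensembles on the real line, for any β > 0, with confining potentials that are arbitrary and may depend on N. We show that the scaled eigenvalues converge to the Sine$_\beta$ process if and only if their scaled mean density converges weakly to one. Suppose instead that the scaled density converges, on both half-lines, to a function bounded above and below by positive multiples of $1/|x|$. We show that the limit is then determined by this function and one phase, the limiting mean number of eigenvalues in $[-1,1]$ modulo one. These limits are critical, in the sense that their number variance on a half-line grows linearly with the mean number of levels.

## I. Introduction

On the scale of their mean spacing, the bulk eigenvalues of a large Gaussian random matrix have correlations that depend only on the symmetry index β [1]. The limit is the Sine$_\beta$ process, which exists for every β > 0 and is also the limit of the circular β-ensemble [2]. We normalize it to unit density.

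The same limit is known for many confining potentials $V$, under hypotheses on $V$. For general β it holds for sufficiently smooth potentials with a regular equilibrium measure [3], and it follows whenever the microscopic loop equations can be verified [4]. For β = 2 and a fixed, compactly supported weight that is locally positive and continuous, Lubinsky reduced universality to the behavior of the kernel on the diagonal [5]. Eichinger, Lukić and Woracek found necessary and sufficient conditions on the weight, again for β = 2 and a fixed weight, with a determinate moment problem [6].

Some hypothesis is needed. A potential growing like $\ln^2|x|$ leads, for β = 2 and approximately for small γ, to the kernel [7]
$$K^C(\zeta,\eta)=\frac{\gamma}{2\pi}\,\frac{\sin\pi(\zeta-\eta)}{\sinh[\gamma(\zeta-\eta)/2]}.\tag{1}$$
Such ensembles are called critical. As at the Anderson transition, their number variance is proportional to the mean number of levels [8]. Muttalib and Ismail [9] studied this potential under the scaling
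$$N\to\infty,\qquad u=x/N^{\alpha}\ \text{fixed},\tag{2}$$
introduced by Cizeau and Bouchaud (CB) for heavy-tailed matrices [10]. They found the density $1/(\gamma u)$ and recovered (1). From this one solvable model they concluded that invariant ensembles with an inverse power density are critical, and they asked what happens for other power laws. Related models were later studied numerically [11].

Their conclusion presumes that the density, rather than the potential, decides the universality class. At finite N the entire density does determine the potential [12]. A scaling limit, however, retains only a weak limit of a vanishing fraction of the density.

In the present work we prove this principle in two cases, for every β and with no regularity assumption on the potential. If the scaled density tends to one, the eigenvalues converge to Sine$_\beta$, and conversely. If it tends to a function comparable to $1/|x|$ on both half-lines, the possible limits form a circle of critical processes, labeled by a phase that the density also determines. The precise statements are Theorems 1 and 2 in Sec. V.

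The proofs use several known ideas. We describe limits by Gibbs (DLR) equations, as in [13]. We deform them in two opposite directions, as in Pfister's form of the Mermin–Wagner argument [14]. The point here is that a constant density makes the unknown potential cancel exactly. Once the potential is shown to be constant, we need a uniqueness statement of the kind recently proved in [15], and we include a short proof by the convexity idea of [16]. For the inverse power density we adapt cluster swapping [17]. The phase is analogous to that of the one-dimensional Coulomb gas [18], and crystalline order in log-squared models was observed in [19].

## II. The model

Fix β > 0. An *ensemble* is a law
$$P(dx)=\frac1Z\,\Delta(x)^\beta\prod_{i=1}^N\nu(dx_i),\qquad \Delta(x)=\prod_{i<j}|x_i-x_j|,\tag{3}$$
where ν is any finite measure on ℝ with $0<Z<\infty$. For $\nu=e^{-V}dx$ and β = 1, 2, 4 these are the invariant matrix ensembles. We write $X=\sum\delta_{x_i}$, $\rho=EX$ and $\tilde X=X-\rho$, and we also regard $X$ as a set.

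An affine change of variable preserves the form (3). We therefore absorb all scalings and consider ensembles $X_n$ with arbitrary $N_n$ and $\nu_n$. Convergence of measures on an open set $U$ is tested on continuous functions with compact support in $U$. We assume $\rho_n\to\sigma(x)\,dx$ on $U$, in one of two cases:

- **(A)** $U=\mathbb R$ and $\sigma=1$.
- **(B)** $U=\mathbb R\setminus\{0\}$ and $A^{-1}\le|x|\sigma(x)\le A$ for some constant $A$.

Positive constants $c,C$ may depend on β and $A$.

We first need a fluctuation bound that does not involve ν; for β = 2 compare [20]. We use the discrete Prékopa–Leindler inequality [21]. It states that if nonnegative functions on $\mathbb Z^m$ satisfy $f_1(p)f_2(q)\le f_3(\lfloor\frac{p+q}2\rfloor)f_4(\lceil\frac{p+q}2\rceil)$ for all $p,q$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

For two configurations of $N$ distinct points put $D(x)=(X-X')((-\infty,x])$, and let $d\omega=dx\,dy/(x-y)^2$.

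**Lemma 1.** *Let $\kappa\ge0$, with $K_p=\int\kappa^p\,d\omega$ finite for $p=1,2$. Let Φ be measurable, and suppose that for all $X,X'$*
$$|\Phi(X)-\Phi(X')|\le\int\kappa(x,y)\,|D(x)-D(y)|\,d\omega.\tag{4}$$
*Then in every ensemble, for all real $s$,*
$$Ee^{s(\Phi-E\Phi)}\le\exp\big(|s|K_1+2s^2K_2/\beta\big).\tag{5}$$

*Proof.* List the $2N$ points of $X+X'$ in order, and let $Y,Y'$ consist of the odd and even numbered ones. Their counting functions are the ceiling and floor of the average of those of $X,X'$. Their difference is $D_0=D\bmod2$.

Common points of $X,X'$ belong to both $Y,Y'$ and cancel in the ratio below. At the other points $z$, let $a_z,b_z=\pm1$ be the jumps of $D,D_0$. Then
$$\begin{aligned}\ln\frac{\Delta(Y)\Delta(Y')}{\Delta(X)\Delta(X')}&=-\frac14\sum_{z\ne z'}(a_z-b_z)(a_{z'}+b_{z'})\ln|z-z'|\\&=\frac18\int\big[(D(x)-D(y))^2-(D_0(x)-D_0(y))^2\big]d\omega.\end{aligned}\tag{6}$$
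The second line is an integration by parts, valid because $D-D_0$ and $D+D_0$ have no common jump.

With $k=|D(x)-D(y)|$, the bracket equals $k^2-(k\bmod2)\ge(k-1)_+^2$. Also
$$|s|\kappa k\le|s|\kappa+2s^2\kappa^2/\beta+\tfrac\beta8(k-1)_+^2.$$
Suppose ν has finite support, and call the right side of (5) $e^b$. Since $Y+Y'=X+X'$, we get
$$e^{s\Phi(X)}P(X)\,e^{-s\Phi(X')}P(X')\le e^bP(Y)P(Y').$$
Encoding configurations by their counting functions on the support gives $Ee^{s\Phi}\,Ee^{-s\Phi}\le e^b$.

This extends to general ν. Indeed Φ is bounded, so we may replace ν by empirical measures of independent samples and use the law of large numbers for U-statistics. Jensen's inequality now gives (5). ∎

Let $f$ be Lipschitz and vanish outside an interval $J$. Since $\int f'=0$, the statistic $X(f)$ satisfies (4) with $\kappa=\mathrm{Lip}(f)\,|J|^{-1}(x-y)^2\,1_{J\times J}$. In the norm $\|\xi\|_*=\inf\{s>0:Ee^{\xi^2/s^2}\le2\}$ this gives
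$$\|\tilde X(f)\|_*\le C\,|J|\,\mathrm{Lip}(f).\tag{7}$$
The $X_n$ are tight on $U$. By (7), every subsequential limit $X$ has intensity σ and inherits (7) for $f$ compactly supported in $U$.

In case (A) we call such an $X$ a *limit state*, and define $h$ by $dh=\tilde X$, $h(0)=0$. The indicator of an interval of length $L$ lies between two trapezoidal functions whose integrals differ by $O(1)$. Each is a sum of $O(\ln(2+L))$ functions with $|J|\mathrm{Lip}(f)\le C$. Hence $\|h(x)\|_*\le C\ln(2+|x|)$, and a union bound over the integers gives
$$|h(x)|\le\Xi\,(1+|x|)^{1/10},\tag{8}$$
where Ξ has all moments. The counts in unit intervals also have uniformly bounded moments.

In case (B) we use the variable $t=\ln|x|$, and put
$$h_n(t)=\tilde X_n([-e^t,e^t]),\qquad\theta_n=\rho_n([-1,1])\bmod1.$$
Let $\chi_t$ equal 1 for $|x|\le e^t$, vanish for $|x|\ge e^{t+1}$, and be linear in between. Then
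$$|h_n(t)|\le|\tilde X_n(\chi_{t-1})|+|\tilde X_n(\chi_t)|+4A+o(1).\tag{9}$$
A *limit state* is now a subsequential limit $(X,h(0),\theta)$ of $(X_n,h_n(0),\theta_n)$. It determines the limit $h(t)$ for every $t$, with $Eh(t)=0$ and $\|h(t)\|_*\le C$. Define $F$ by $F(0)=0$ and $F(t)-F(s)=\int_{e^s<|x|\le e^t}\sigma$. Then $H=h+F$ is a counting function in $t$ with values in $\mathbb Z-\theta$.

If $t_1,\dots,t_M$ are at least one apart, then
$$E\exp\sum_{j=1}^M|h(t_j)|\le e^{C_0M}.\tag{10}$$
To see this, apply Lemma 1 to $\Phi=\sum_j|\tilde X_n(\chi_{t_j})|$, with
$$\kappa=C\sum_j(x-y)^2e^{-2t_j}1_{\{|x|,|y|\le e^{t_j+1}\}}.$$
This geometric sum is bounded, so $K_1$, $K_2$ and $E\Phi$ are at most $CM$. Then use (9), Cauchy–Schwarz and Fatou's lemma.

We next show that a limit state is a log-gas in a locally bounded potential. A *window* is a set $K=[-e^b,e^b]$ in case (A), and $K=\{e^a<|x|\le e^b\}$ in case (B). Its *exterior data* are the points outside $K$, the number of points inside, and in case (B) also $H(a)$. Let
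$$g(x,y)=\ln\frac{|x-y|}{\max(|x|,|y|)},\qquad\phi_K(x)=\sum_{y\in X\setminus K}g(x,y)+H(a)\ln|x|.\tag{11}$$
In case (A) the last term is omitted, and infinite sums are limits over $[-M,M]$. By (8) these limits exist and do not depend on the center of the cutoff.

**Lemma 2.** *For each limit state there is a function $w$, unique almost everywhere up to a constant factor, with $\ln w$ locally bounded on $U$ and the following property. Given the exterior data of a window $K$, the points in $K$ have density proportional to*
$$\Delta(x)^\beta\prod_i w(x_i)\,e^{\beta\phi_K(x_i)}.\tag{12}$$
*In case (B), the oscillation of $\ln w+\beta F(a)\ln|x|$ on $K$ is bounded in terms of β, $A$ and $b-a$.*

*Proof.* In case (B) we dilate so that $a=0$. Constants may now depend on $b$. Put $\chi=\chi_{b+1}-\chi_{a-2}$ and
$$r_n(x)=\int(1-\chi(y))\,g(x,y)\,\tilde X_n(dy)+h_n(a)\ln|x|,$$
omitting the terms containing $a$ in case (A).

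Split $1-\chi$ into the pieces $\chi_{b+j+1}-\chi_{b+j}$ and $\chi_{a-j-1}-\chi_{a-j-2}$, $j\ge1$, and expand $g$ in powers of $x/y$ or $y/x$. By (7), the supremum over $K$ of the $j$th contribution has $\|\cdot\|_*$-norm at most $Ce^{-j}$. Thus $r_n$ converges in law in $C(\bar K)$, jointly with $X_n$, to the same series formed from the limit state. Moreover $\xi_n=\sup_K|r_n|+X_n(\operatorname{supp}\chi)$ has $\|\xi_n\|_*\le C$ for large $n$.

By (3), the conditional law of $X_n$ in $K$ is proportional to $\Delta^\beta\prod e^{\beta\phi_n(x_i)}\hat\nu_n(dx_i)$, where
$$\phi_n(x)=\int_{K^c}\chi(y)g(x,y)X_n(dy)+r_n(x).$$
All deterministic factors have been absorbed in a probability measure $\hat\nu_n$ on $K$. Conditioning on all points but one gives, on $K$,
$$\rho_n=k_n\hat\nu_n,\qquad k_n(x)=E\sum_{x_i\in K}\frac{q_i(x)}{\hat\nu_n(q_i)},\tag{13}$$
where $q_i(x)=e^{\beta\phi_n(x)}\prod_{j\ne i,\,x_j\in K}|x-x_j|^\beta\le e^{C\xi_n}$.

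By the second moment bound, $K$ is occupied with probability at least $c$. The probability of a point within δ of a given $x\in K$ is at most $C\delta+o(1)$, uniformly in $x$. So for small δ and large $M$, with probability at least $c/2$ the window is occupied, no point is within δ of $x$, and $\xi_n\le M$. On this event the sum in (13) is bounded below. Hence $k_n\ge c$ for large $n$.

A subsequential limit $\hat\nu$ of $\hat\nu_n$ therefore has a bounded density. The limiting normalizing constants are then positive, and $X$ has no point on $\partial K$. So the conditional laws and (13) pass to the limit. There $\int\ln|x-y|\,\hat\nu(dx)\ge-C$, and Jensen's inequality gives $\hat\nu(q_i)\ge e^{-C\xi}$. Thus $k\le E\,\xi e^{C\xi}\le C$, and the density of $\hat\nu$ is also bounded below.

We obtain (12) on multiplying this density by $|x|^{-\beta F(a)}\exp[-\beta\int(1-\chi)g\,\sigma\,dy]$. The integral is bounded on $K$; in case (A) it converges by symmetry. Finally, (12) determines $w$ on $K$ up to a factor, and conditioning (12) on a smaller window preserves its form. The weights of nested windows therefore fit together. ∎

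## III. The constant density

Let $X$ be a limit state in case (A), and put $V=-\ln w$. We show in turn that $X$ is stationary, that $V$ is constant, and that the law of $X$ is unique.

*The cost of a deformation.* Let $T(x)=x+u(x)$, with $u$ smooth, compactly supported and $|u'|\le\frac12$. Write $[u](x,y)=(u(x)-u(y))/(x-y)$. Changing variables in (12), in a window containing the support of $u$, gives the relative entropy of the law of $TX$ with respect to that of $X$:
$$S(TX|X)=\int(V\circ T-V)-\int\ln T'-\frac\beta2E\sum_{x\ne y}\ln(1+[u]).$$
The sum runs over ordered pairs of points of $X$, and converges in $L^1$ by (8). Since $-\ln(1+s)\le-s+s^2$ for $|s|\le\frac12$,
$$0\le S(TX|X)\le\int(V\circ T-V)+\mathcal Q(u)-\tfrac\beta2\mathcal L(u),\tag{14}$$
where
$$\mathcal Q(u)=\int u'^2+\frac\beta2E\sum_{x\ne y}[u]^2,\qquad\mathcal L(u)=E\sum_{x\ne y}[u].$$

If $u$ is supported in $[-r,r]$, $r\ge1$, and $|u^{(j)}|\le r^{-j}$ for $0\le j\le3$, then
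$$|\mathcal L(u)|\le Cr^{-4/5}.\tag{15}$$
Indeed, the diagonal may be included in the sum because $\int u'=0$. On $[-M,M]^2$ the expected sum is then
$$\iint[u]\,dx\,dy+E\iint[u]\,dh(x)\,dh(y).$$
The first term equals $2\int u(x)\ln\frac{M+x}{M-x}\,dx$, which tends to zero. For $i,j\in\{0,1\}$ we have
$$|\partial_x^i\partial_y^j[u]|\le Cr\,(r+|x|)^{-1-i}(r+|y|)^{-1-j}.$$
Integrating the second term by parts in both variables and using (8) gives (15).

*Stationarity.* Fix $a\in\mathbb R$, on which constants may now depend. Let η be smooth and nonincreasing, equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. For large $R$ put
$$\epsilon=1/\ln R,\qquad\psi(x)=a\,\eta(\epsilon\ln|x|).$$
Then $\psi=a$ for $|x|\le\sqrt R$, $\psi=0$ for $|x|\ge R$, and $|\psi^{(j)}|\le C\epsilon(1+|x|)^{-j}$ for $1\le j\le4$.

Let $T_\pm=x+u_\pm$ be the *inverse* of the map $x\mapsto x\pm\psi(x)$. Then $\int(V\circ T_\pm-V)=\pm\int V\psi'$. When we add the two inequalities (14), the potential cancels:
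$$S(T_+X|X)\le\mathcal Q(u_+)+\mathcal Q(u_-)-\tfrac\beta2\mathcal L(u_++u_-).\tag{16}$$

The functions $u_\pm=\mp\psi\circ T_\pm$ obey the same derivative bounds as ψ. Their sum is
$$v=(u_--u_+)\int_0^1\psi'\big(T_++s(T_--T_+)\big)\,ds,$$
so $|v^{(j)}|\le C\epsilon(1+|x|)^{-1-j}$ for $0\le j\le3$. A dyadic partition of unity and (15) give $|\mathcal L(v)|\le C\epsilon$.

For the quadratic terms, take $|y|\le|x|$. Then $[u_\pm]=0$ if $|y|>R$, and otherwise
$$|[u_\pm](x,y)|\le\frac{C\epsilon}{1+|x|}\,\ln\frac{e\,(1+\min(|x|,R))}{1+|y|}.$$
For $|x-y|\le(1+|x|)/2$ this follows from the bound on $u_\pm'$. For the remaining pairs it follows from $u_\pm=\mp\psi+O(\epsilon)$ and the evenness of ψ. Summing over unit squares, whose expected numbers of pairs are bounded, we find
$$\mathcal Q(u_\pm)\le C\epsilon^2\int\frac{1+\min(|x|,R)}{(1+|x|)^2}\,dx\le C\epsilon.$$

By (16) and Pinsker's inequality, the law of $T_+X$ tends to that of $X$ in total variation as $R\to\infty$. On any bounded interval, $T_+$ is eventually the translation by $-a$. Hence $X$ is stationary.

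*The potential is constant.* By stationarity and the uniqueness of $w$, the difference $V(x+a)-V(x)$ is almost everywhere constant for each $a$. So $V(x)=v_0+v_1x$. Take $u=\pm\eta(|x|/R)$ in (14). Both $\mathcal Q(u)$ and $\mathcal L(u)$ remain bounded as $R\to\infty$, so $|v_1|R\le C$. Thus $v_1=0$, and we may take $w=1$.

*Uniqueness.* Let $X,X'$ be independent limit states, possibly arising from different sequences. Label the points of $X$ so that $\dots<x_{-1}<0\le x_0<x_1<\cdots$. For a large integer $m$ put
$$\ell=(x_m-x_0)/m,\qquad z_j=(x_j-x_0)/\ell,$$
so that $z_0=0$ and $z_m=m$. By (8), $\ell=1+O(m^{-9/10})$ almost surely, and $\delta=\max_{0\le j\le m}|z_j-j|$ satisfies $E\delta=O(m^{1/10})$.

Condition on all points except $x_1,\dots,x_{m-1}$. By (12), the law π of $z_1<\dots<z_{m-1}$ has density proportional to
$$e^{-W(z)}=\prod_{0\le i<j\le m}(z_j-z_i)^\beta\prod_{i=1}^{m-1}e^{\beta\phi(z_i)},\qquad\frac{d\phi}{dz}=\sum_{j\notin[0,m]}\frac1{z-z_j}.\tag{17}$$
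The function φ is concave on $[0,m]$. Let $\pi'$ be the corresponding law for $X'$, and let $f$ be the difference of the two functions φ.

Let ε be the minimum of 1 and the gaps $z_0-z_{-1}$, $z_{m+1}-z_m$ of both processes. The variables $1/\varepsilon$ are tight in $m$. This is because the law of the gap sequence is absolutely continuous with respect to its Palm law, under which it is stationary. Summation by parts with (8) gives, almost surely and uniformly on $[0,m]$,
$$\frac{d\phi}{dz}=\ell\ln\frac{m+\varepsilon-z}{z+\varepsilon}+O\Big(\frac{m^{1/10}}{\varepsilon+\min(z,m-z)}\Big).$$
Consequently $\int_0^m|f'|=O(m^{1/10}\ln(m/\varepsilon))$. Now
$$J:=S(\pi|\pi')+S(\pi'|\pi)=\beta\,(\pi-\pi')\Big(\sum_if(z_i)\Big),$$
and $|\sum f(z_i)-\sum f(i)|\le(1+\delta)\int_0^m|f'|$. Therefore
$$J/m\to0\quad\text{in probability}.\tag{18}$$

Fix a bounded Lipschitz function of the logarithms of $k$ consecutive gaps, and let $G(z)$ be its sum over all positions in $z_0,\dots,z_m$. For two configurations $z,z'$, let $s_i$ be the logarithm of the ratio of their $i$th gaps. Then $|G(z)-G(z')|\le C\sum\min(1,|s_i|)$. Every term of $W$ is convex, and keeping only nearest neighbors gives
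$$W(z)+W(z')-2W\Big(\frac{z+z'}2\Big)\ge2\beta\sum_i\ln\cosh\frac{s_i}2\ge c\sum_i\min(1,s_i^2).$$
The same holds for the energy of $\pi'$. The Prékopa–Leindler inequality yields $\pi'(e^{sG})\,\pi'(e^{-sG})\le e^{Cs^2m}$. By Jensen's inequality and the variational formula for entropy,
$$s\,[\pi(G)-\pi'(G)]\le J+Cs^2m\qquad\text{for all real }s.$$
Hence $|\pi(G)-\pi'(G)|\le C\sqrt{mJ}$.

Since $|G|\le Cm$, (18) shows that the expectations of $G/m$ for $X$ and $X'$ differ by $o(1)$. By stationarity, (8) and $\ell\to1$, they converge to the Palm expectations of the chosen function. The Palm laws of the gaps therefore agree, and $X,X'$ have the same law.

Finally, $x=(N/\pi)\tan(\vartheta/2)$ maps the circular β-ensemble to an ensemble (3) with density $(1+\pi^2x^2/N^2)^{-1}$. This sequence is in case (A) and converges to Sine$_\beta$. So every limit state in case (A) is Sine$_\beta$.

## IV. The inverse power density

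Let $X,X'$ be independent limit states in case (B), with the same σ and θ and with weights $w,w'$. Then $D=H-H'$ is integer valued and has mean zero. Write $t_x=\ln|x|$. By Lemma 2, $f=\ln(w/w')$ satisfies
$$|f(x)-f(y)|\le C(1+|t_x-t_y|).\tag{19}$$

*Blocks.* Color the points of $X+X'$ according to the process they come from. Call a pair $\{x,y\}$ eligible if $g(x,y)>0$ and the colors agree, or if $g(x,y)<0$ and they differ. Join each eligible pair by a bond, independently, with probability $1-e^{-\beta|g(x,y)|}$.

A *cut* is a value $t$, different from every $t_x$, such that $D(t)=0$ and no bond joins points on opposite sides of $t$. The cuts divide the points into *blocks*. We claim that for every interval $I$ of length $M$,
$$P(I\text{ contains no cut})\le Ce^{-c\sqrt M}.\tag{20}$$

To prove this, divide the $t$-axis into windows $K_j=(j\ell,(j+1)\ell]$, with $\ell\ge10$, and put $\xi_i=|h(i\ell)|+|h'(i\ell)|$. Here $h'$ belongs to $X'$. Call $K_j$ *good* if $\xi_i\le Q(1+|i-j|)$ for all $i$. Each index $i$ spoils at most $2\xi_i/Q$ windows.

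Consider $M$ consecutive windows. By (10), the sum of the $\xi_i$ over the at most $3M$ indices at distance less than $M$ from them exceeds $QM/4$ with probability at most $e^{(6C_0-Q/4)M}$. The remaining indices spoil one of them with probability at most $2\sum_{k\ge M}e^{2C_0-Qk}$. We can thus fix $Q$, independently of ℓ, so that at least half of the $M$ windows are good with probability at least $1-2^{-M}$. We then fix ℓ so large that $2\ell/A\ge3Q+1$.

Call a good window with center $m$ *ready* if both of the following hold:

- $D(m-3)=0$.
- The only points with $|t-m|\le3$ are one positive point of $X$ and one negative point of $X'$, both with $|t-m|\le1$.

Given its exterior data, a good window is ready with probability at least some $\delta>0$. Indeed, our choice of ℓ gives
$$\max(H,H')(j\ell)+1\le\min(H,H')((j+1)\ell).$$
So readiness can be achieved by distributing the other points between $(m-4,m-3)$ and $(m+3,m+4)$. Each window $K_i$ holds at most $C(1+|i-j|)$ points. Also $g\le e^{-|t_x-t_y|}$ always, and $|g|\le2e^{-|t_x-t_y|}$ when $|t_x-t_y|\ge1$. After scaling and normalization, the one-point factor in (12) is therefore bounded above on $K_j$, and bounded below at distance at least one from its ends. The number of points is bounded, so the lower bound δ follows.

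Goodness depends only on the values $H(i\ell),H'(i\ell)$, which are determined by the exterior data of any one window. Conditioning successively, we find at least $\delta M/4$ ready windows among $M$ consecutive ones, with probability at least $1-Ce^{-cM}$.

In a ready window, the sum of $|g|$ over pairs separated by $m-2$ or $m+2$ is bounded. So, given the points, both $m\pm2$ are cuts with probability at least some $\delta'>0$. Choose $c\sqrt M$ ready windows with centers more than $\sqrt M+4$ apart. The probability that a bond longer than $\sqrt M/2$ crosses one of their points $m\pm2$ is at most $Ce^{-c\sqrt M}$. The shorter bonds at different chosen windows are independent. This proves (20).

It follows that all blocks are finite and contain equally many points of each color. Let $B_t$ be the block with points on both sides of $t$, if there is one. Its length and number of points have all moments bounded uniformly in $t$.

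*Exchanging colors.* Take a large window $K$, and condition on the exterior data and on the bonds not touching $K$. By (11) and (12), the joint density of the colored points and the remaining bonds is a product of the following factors:

- $w(x)|x|^{\beta H(t_x-)}$ for each point of $X$ in $K$, and likewise for $X'$;
- $\min(1,e^{\beta g})$ for each pair without a bond, whatever its colors;
- $|e^{\beta g}-1|$ for each pair with a bond, which must be eligible.

Exchange the two colors in a block $B\subset K$. This preserves the cuts and the eligibility of the bonds. It also preserves the power of $|x|$ at each point, because $H=H'$ where the block begins. The density is thus multiplied by $e^{-f(B)}$, where for any function φ we write $\varphi(B)=\int_B\varphi\,d(X-X')$.

Given the configuration up to such exchanges, the orientations of the blocks in $K$ are therefore independent. Letting $K$ increase, we obtain
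$$E\sum_B\varphi(B)=E\sum_B\varphi(B)\,\tau_B,\qquad\tau_B=\tanh\tfrac12f(B),\tag{21}$$
whenever $E\sum_B|\varphi(B)|<\infty$.

*Uniqueness.* Take $\varphi=f$ for $|t|\le L$. For $\pm t>L$ take $\varphi=f_\pm$, the average of $f$ over $|t\mp L|\le1$. Blocks lying entirely above $L$ or below $-L$ contribute zero, and
$$\sum_B\varphi(B)=\int_{|t|\le L}f\,d(X-X')-f_+D(L)+f_-D(-L).$$
This has mean zero, because the two densities are equal and $ED=0$. By (19), $\varphi(B_{\pm L})$ is bounded in $L^2$ uniformly in $L$. Setting $\tau=0$ for an absent block, we get from (21)
$$E\sum_{B\subset\{|t|\le L\}}f(B)\,\tau_B\le C\big(\|\tau_{B_L}\|_2+\|\tau_{B_{-L}}\|_2\big).\tag{22}$$

Each term on the left is at least $2\tau_B^2$, and the right side is bounded. So $\sum_B\tau_B^2<\infty$ almost surely. Since blocks are finite, $\tau_{B_{\pm L}}\to0$ as $L\to\infty$, and the right side of (22) tends to zero. Hence $f(B)=0$ for every block.

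All exchanges now preserve the law. Exchanging the blocks that meet $\{|t|\le L\}$ interchanges $X$ and $X'$ there. Thus $X$ and $X'$ have the same law.

*Fluctuations and the phase.* Let $X'$ now be an independent copy of the limit state $X$. Let each of $O_1,O_2$ be a value of $h$, or a count in a set of extent at most one in $t$, and suppose they are a distance $M$ apart. Each difference $O_i(X)-O_i(X')$ is a sum over blocks of terms that change sign under exchange. If a cut separates $O_1$ from $O_2$, the product of the two differences has conditional mean zero. By (20) and Hölder's inequality,
$$|\mathrm{Cov}(O_1,O_2)|\le Ce^{-c\sqrt M}.\tag{23}$$

For $I=[a,ae^L]$, with $a>0$ and $L\ge1$, summing (23) gives $\mathrm{Var}\,X(I)\le CL$. In the other direction,
$$2\,\mathrm{Var}\,X(I)=E\sum_B[(X-X')(B\cap I)]^2.$$
Each window $K_j$ inside $[\ln a,\ln a+L]$ is ready, with cuts at $m\pm2$, with probability at least $\delta\delta'/2$. Its central block then contributes 1. Hence $\mathrm{Var}\,X(I)\ge cL$ for large $L$.

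Equation (23) also gives $M^{-1}\int_0^Mh\,dt\to0$ in $L^2$, that is,
$$\frac1M\int_0^M\tilde X(1<|x|\le e^t)\,dt\ \longrightarrow\ -h(0)\in\theta+\mathbb Z.\tag{24}$$
So θ can be read off from the configuration.

*Existence.* Every phase occurs. Choose closed windows $K$ exhausting $U$ such that $N=\int_K\sigma$ is an integer and $\int_{K\cap[-1,1]}\sigma\equiv\theta$. We need an ensemble with density $\sigma1_K$. This is an instance of the inverse problem of [12], and can be seen as follows.

Replace $|x_i-x_j|$ by $|x_i-x_j|+\epsilon$ in (3). A probability measure ν on $K$ then produces the density $k_\nu\nu$, as in (13), with $k_\nu$ positive, continuous, and continuously dependent on ν. By Schauder's theorem, the map sending ν to the normalization of $\sigma1_K\,dx/k_\nu$ has a fixed point. Comparing total masses gives $k_\nu\nu=\sigma1_K\,dx$. The lower bound on $k$ in the proof of Lemma 2 holds here uniformly in ε. So a weak limit of these ν as $\epsilon\to0$ has bounded density and gives the required ensemble.

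## V. Results and discussion

**Theorem 1.** *Let β > 0, and let $X_n$ be any ensembles of the form (3). Then $X_n$ converges in law to Sine$_\beta$ if and only if $\int f\,d\rho_n\to\int f\,dx$ for every continuous, compactly supported $f$.*

Sufficiency follows from tightness and Sec. III. Conversely, if $X_n$ converges, (7) makes $X_n(f)$ bounded in $L^2$ for compactly supported Lipschitz $f$, so the means converge.

**Theorem 2.** *Let β > 0 and $A^{-1}\le|x|\sigma(x)\le A$ for $x\ne0$. There are mutually singular point processes $\mathcal C_\theta$, $\theta\in\mathbb R/\mathbb Z$, with intensity σ and depending only on β, σ and θ, with the following properties.*

*(i) Let $X_n$ be any ensembles (3) with $\rho_n\to\sigma\,dx$ on $\mathbb R\setminus\{0\}$. Then $X_n$ converges in law on this set if and only if $\rho_n([-1,1])$ converges modulo one. If it converges to θ, the limit is $\mathcal C_\theta$. Every θ occurs.*

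*(ii) For all $a>0$ and all large $L$, the number of points of $\mathcal C_\theta$ in $[a,ae^L]$ has variance between $cL$ and $CL$.*

*(iii) If $\sigma=1/(\gamma|x|)$, dilation by $\lambda>0$ takes $\mathcal C_\theta$ to $\mathcal C_{\theta-(2/\gamma)\ln\lambda}$. The ratio of variance to mean in (ii) then tends, as $L\to\infty$, to a positive finite limit depending only on β and γ.*

Parts (i) and (ii) were proved in Sec. IV, with (24) giving singularity and the necessity in (i). The dilation rule follows by applying (i) to $\lambda X_n$. It makes $\mathcal C_\theta$ periodic in $t$ with period γ/2, so the limit in (iii) exists by (23). The limit does not depend on θ, since the $\mathcal C_\theta$ are dilates of one another.

We now return to the CB scaling (2). Suppose that an ensemble of size $N$ has density
$$\sigma_N(x)=(1+o(1))\,b_N|x|^{-1-\mu},$$
uniformly for $|x|/N^\alpha$ in compact subsets of $(0,\infty)$. For every β, and whatever the potential, we have the following consequences.

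1. If $b_NN^{-\alpha\mu}\to\infty$, the unfolded eigenvalues near $x=uN^\alpha$ converge to Sine$_\beta$ for each $u\ne0$. Indeed, the mean spacing is then $o(|x|)$, so the rescaled density tends to one. For a heavy tail with $b_N=bN$ and μ > 0, this covers every $\alpha<1/\mu$.
2. If μ = 0 and $b_N=1/\gamma$, every subsequential limit is one of the critical processes $\mathcal C_\theta$. By item 1, letting $b_N$ diverge, however slowly, restores Sine$_\beta$.

The largest eigenvalues can be treated for a Cauchy tail. Suppose that ν has no atom at zero, and that the mean numbers of eigenvalues above $uN$ and below $-uN$ both tend to $b/u$ for all $u>0$, with $b>0$. The points $bN/x_i$ again form an ensemble (3), and their density tends to one. By Theorem 1 they converge to Sine$_\beta$.

Thus the conclusion drawn in [9] from one unitary model holds for every potential and every β, if criticality is understood as linear number variance. It needs one qualification. The density $1/(\gamma|x|)$ is scale invariant, but none of its limiting processes is, and a sequence of such ensembles converges only if its phase does.

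Both theorems concern the density on the scale of the level spacing, and we have not addressed how to compute it for a given potential. We also have no closed form for $\mathcal C_\theta$. Whether the density determines the law of the largest eigenvalues for general β and tail exponents μ ≠ 1 is not settled here.

## References

1. M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).
2. R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009); B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009); F. Nakano, J. Stat. Phys. **156**, 66 (2014).
3. P. Bourgade, L. Erdős and H.-T. Yau, Duke Math. J. **163**, 1127 (2014); M. Shcherbina, J. Math. Phys. **55**, 043504 (2014); F. Bekerman, A. Figalli and A. Guionnet, Commun. Math. Phys. **338**, 589 (2015).
4. P. Bourgade and J. Huang, arXiv:2607.07617 (rational β); *Loop equations characterize the Hua–Pickrell, Sine and Airy processes for all β > 0*, arXiv:2612.46321.
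5. D. S. Lubinsky, J. Anal. Math. **106**, 373 (2008); SIGMA **12**, 078 (2016).
6. B. Eichinger, M. Lukić and H. Woracek, arXiv:2409.18045.
7. K. A. Muttalib, Y. Chen, M. E. H. Ismail and V. N. Nicopoulos, Phys. Rev. Lett. **71**, 471 (1993).
8. V. E. Kravtsov and K. A. Muttalib, Phys. Rev. Lett. **79**, 1913 (1997).
9. K. A. Muttalib and M. E. H. Ismail, Phys. Rev. E **76**, 051105 (2007).
10. P. Cizeau and J.-P. Bouchaud, Phys. Rev. E **50**, 1810 (1994).
11. J. Choi and K. A. Muttalib, arXiv:0903.5266.
12. J. T. Chayes, L. Chayes and E. H. Lieb, Commun. Math. Phys. **93**, 57 (1984); the idea goes back to P. Hohenberg and W. Kohn, Phys. Rev. **136**, B864 (1964).
13. D. Dereudre, A. Hardy, T. Leblé and M. Maïda, Commun. Pure Appl. Math. **74**, 172 (2021).
14. C.-E. Pfister, Commun. Math. Phys. **79**, 181 (1981); J. Fröhlich and C.-E. Pfister, *ibid.* **81**, 277 (1981).
15. T. Assiotis, arXiv:2609.06832; S. Chabredier and T. Leblé, arXiv:2611.19271. The latter also proves stationarity for a class of DLR solutions without external potential.
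16. M. Erbar, M. Huesmann and T. Leblé, Commun. Pure Appl. Math. **74**, 615 (2021).
17. S. Sheffield, *Random Surfaces*, Astérisque **304** (2005); R. G. Edwards and A. D. Sokal, Phys. Rev. D **38**, 2009 (1988).
18. H. Kunz, Ann. Phys. **85**, 303 (1974); M. Aizenman and P. A. Martin, Commun. Math. Phys. **78**, 99 (1980); M. Aizenman, S. Goldstein and J. L. Lebowitz, J. Stat. Phys. **103**, 601 (2001).
19. E. Bogomolny, O. Bohigas and M. P. Pato, Phys. Rev. E **55**, 6707 (1997).
20. J. Breuer and M. Duits, Adv. Math. **265**, 441 (2014).
21. B. Klartag and J. Lehec, Studia Math. **247**, 85 (2019); D. Halikias, B. Klartag and B. A. Slomka, Ann. Fac. Sci. Toulouse Math. **30**, 267 (2021).
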